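\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Kol}{Kol}
\DeclareMathOperator{\Sm}{Sm}

\title{A short proof of Gaussian approximation and bootstrap validity for high-dimensional vector autoregressions with non-i.i.d.\ innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang (2023) studied the Lasso + OLS estimator of a sparse high-dimensional vector autoregression whose white noise innovations may be dependent and non-stationary. The main result is that the largest estimation error is close in law to a Gaussian maximum, and that a wild bootstrap estimates this law. This note proves both statements from Burkholder's inequality and Gaussian integration by parts. The memory of the series is not truncated, no blocks are formed, and no central limit theorem, Gaussian comparison or anti-concentration inequality is quoted. The proof also allows a larger dimension and more bandwidths, and gives a faster rate for the bootstrap covariances.

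\medskip
\noindent\textbf{Key words:} Vector autoregression, Physical dependence, Gaussian approximation, Stein's method, Wild bootstrap.
\end{abstract}

\section{Introduction}

Consider the vector autoregression
\begin{equation}\label{eq.var}
x^{(t)}=\sum_{j=1}^p A^{(j)}x^{(t-j)}+\epsilon^{(t)},\qquad x^{(t)},\epsilon^{(t)}\in\R^d,\quad t\in\Z,
\end{equation}
observed for $t=1,\dots,T$. The matrices $A^{(j)}$ are sparse, and $d$ may grow like a power of $T$. The innovations are white noise: they are centered, uncorrelated over time, and share one covariance matrix. They need not be independent or identically distributed.

For this model Zhang \cite{Z} proved a Gaussian approximation for the maximal error of a post-selection estimator (Theorem 3 there) and the validity of a bootstrap (Theorem 4). Both use selection consistency (Theorem 2). We reprove all three results, under the same numbers.

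The difficulty lies in the Gaussian approximation of a sum of dependent vectors. In \cite{Z} the summands are first given finite memory, and the sample is cut into big and small blocks. The small blocks are discarded, the big ones are exchanged for Gaussian vectors, and the resulting change of covariance is estimated. Five errors must be balanced by the choice of two block lengths. The smoothing, anti-concentration and Gaussian comparison estimates come from \cite{ZP}.

\medskip
\textbf{Related literature:} Gaussian approximation of high-dimensional maxima goes back to Chernozhukov, Chetverikov and Kato \cite{CCK13}. Under the physical dependence measure of Wu \cite{Wu}, it was obtained in \cite{ZW} for stationary series and in \cite{ZC} for geometrically decaying dependence. Chang, Chen and Wu \cite[Theorem 3]{CCW} allow non-stationarity and polynomial decay, given moments of all orders. Mies and Steland \cite{MS} give a Euclidean coupling when the dimension is a small power of $T$. All of these pass through blocks or finite memory. Jirak, Peer and Wu \cite{JPW} recently reached the optimal rate, by a long argument, for stationary series with moments of order $\log(Td)$. The setting of \cite{Z} has finitely many moments, polynomial decay and no stationarity, and it permits $d>T$.

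Our tools come from Chatterjee's version of Stein's method for functions of independent variables \cite{Cha}. The closest work in method is that of Dung \cite{Dung}, who combines the covariance identity of Lemma \ref{lem.calc} with Gaussian interpolation for smooth test functions. See also \cite{DH} for the identity, \cite{Rol} for the interpolation, and \cite[Theorem 2.3]{Due} for a scalar bound in terms of second differences. The logistic test function used below appears in \cite{GZ,CCKK,JPW}. The Gaussian estimates in Lemma \ref{lem.smooth} are versions of known ones \cite{Naz,CCK15,JPW}; we prove them to keep the note self-contained and claim no novelty for them. The Lasso step is the usual cone argument \cite{BRT}, and it and the linearization of the estimator follow \cite{Z}.

\medskip
\textbf{Contribution:} We show that the dependence condition of \cite{Z} lets these tools act on the original sum. The covariance identity attaches to the sum a random matrix $U$ whose mean is exactly the target covariance, and the task is to show that $U$ is concentrated. If two driving variables affect a summand by at most $\delta_i$ and $\delta_j$, their joint second difference is at most $2(\delta_i\wedge\delta_j)$. Concentration then follows from
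\begin{equation}\label{eq.key}
\sum_{i,j\in\Z}\delta_i\wedge\delta_j\le 2\sum_j\sum_{|i|\le|j|}\delta_j=2\sum_j(2|j|+1)\delta_j ,
\end{equation}
whose right side is bounded under the assumption $\alpha>1$ of \cite{Z}. This replaces the whole blocking construction.

The remaining steps reuse the same tools. One moment inequality controls the sample covariances, the matrix $U$ and the kernel covariance estimator. One interpolation formula serves both the estimator and the bootstrap. All plug-in errors in the bootstrap covariance are removed by one Cauchy--Schwarz inequality.

\medskip
\textbf{Structure of the paper:} Section \ref{sec.setting} recalls the estimator and the bootstrap. Section \ref{sec.dep} states the results for dependent sums, Section \ref{sec.main} states the main theorems, and Section \ref{sec.concl} concludes. The two appendices contain all proofs.

\medskip
\textbf{Notation:} The constants $c,C>0$ do not depend on $T$ and may change between lines. For an array, $|\cdot|_r$ is the entrywise $\ell^r$ norm. For matrices, $|A|_{L_1}$ is the largest absolute row sum and $A:B=\sum_{a,b}A_{ab}B_{ab}$. We write $\|X\|_r=(\E|X|^r)^{1/r}$ and often use
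\begin{equation}\label{eq.max}
\big\|\max_{i\le n}|X_i|\big\|_r\le n^{1/r}\max_{i\le n}\|X_i\|_r .
\end{equation}
Beyond textbook probability, we quote two results.
\begin{itemize}
\item \emph{Burkholder's inequality} \cite{Bur}, combined with Minkowski's: martingale differences $X_k$ satisfy $\|\sum_kX_k\|_r^2\le C_r\sum_k\|X_k\|_r^2$ for $r\ge2$.
\item \emph{Gaussian integration by parts}: if $Z\sim\mathcal N(0,\Lambda)$, with $\Lambda$ possibly singular, and $g$ is smooth with bounded gradient, then $\E Z_ag(Z)=\sum_b\Lambda_{ab}\E\,\partial_bg(Z)$.
\end{itemize}

\section{Setting and methodology}\label{sec.setting}

Put $z^{(t)}=(x^{(t)\top},\dots,x^{(t-p+1)\top})^\top$ and $S=[A^{(1)},\dots,A^{(p)}]^\top$, and let $S_{\cdot l}$ be the $l$th column of $S$. Then \eqref{eq.var} reads $x^{(t+1)}_l=z^{(t)\top}S_{\cdot l}+\epsilon^{(t+1)}_l$. Let
\[
I=\{p,\dots,T-1\},\qquad \widehat\Sigma=\frac1T\sum_{t\in I}z^{(t)}z^{(t)\top},\qquad \B_l=\{j:S_{jl}\ne0\}.
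\]
For a square matrix $A$ and an index set $\B$, the \emph{partial inverse} $\mathcal F_\B(A)$ is the Moore--Penrose inverse of the $\B\times\B$ block of $A$, padded with zeros to the size of $A$.

The estimator is of the Lasso + OLS type \cite{LY}. Given $\lambda,b_T>0$, let $\widetilde S_{\cdot l}$ be any minimizer of
\[
\frac1{2T}\sum_{t\in I}\big(x_l^{(t+1)}-z^{(t)\top}s\big)^2+\lambda|s|_1,\qquad s\in\R^{pd},
\]
and set
\[
\widetilde\B_l=\{j:|\widetilde S_{jl}|>b_T\},\qquad
\widehat S_{\cdot l}=\mathcal F_{\widetilde\B_l}(\widehat\Sigma)\,\frac1T\sum_{t\in I}z^{(t)}x_l^{(t+1)} .
\]

\begin{definition}[Kernel function]\label{def.kernel}
A kernel is an even, integrable, continuously differentiable function $K:\R\to[0,\infty)$ that is decreasing on $[0,\infty)$, has $K(0)=1$, and has a nonnegative integrable Fourier transform.
\end{definition}

For a bandwidth $k_T\ge1$ write $K_{st}=K((s-t)/k_T)$. The matrix $(K_{st})$ is positive semidefinite by Fourier inversion. The other conditions give
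\begin{equation}\label{eq.kernel}
0\le K_{st}\le1,\qquad 1-K_{st}\le C|s-t|/k_T,\qquad \sum_tK_{st}\le1+k_T\int K\le Ck_T .
\end{equation}
Thus $\langle v,w\rangle_K=T^{-1}\sum_{s,t\in I}K_{st}v^{(s)}w^{(t)}$ is a semi-inner product on real sequences.

\medskip
\textbf{The second-order wild bootstrap:} Algorithm 1 of \cite{Z}, which builds on \cite{Shao,ZPP}, draws centered jointly Gaussian multipliers $\xi^{(t)}$, independent of the data, with $\E\xi^{(s)}\xi^{(t)}=K_{st}$. Written out, its root $\Delta^*=\sqrt T(\widehat S^*-\widehat S)$ is
\begin{equation}\label{eq.boot}
\Delta^*_{\cdot l}=\frac1{\sqrt T}\sum_{t\in I}\mathcal F_{\widetilde\B_l}(\widehat\Sigma)\,z^{(t)}\big(x_l^{(t+1)}-z^{(t)\top}\widehat S_{\cdot l}\big)\,\xi^{(t)} .
\end{equation}
Quantiles of $|\Delta^*|_\infty$ calibrate the simultaneous confidence intervals and tests. We write $\Prob^*$ and $\E^*$ for probability and expectation given the data.

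\section{$(m,\alpha)$-short range dependent random variables}\label{sec.dep}

Let $e_k$, $k\in\Z$, be independent random variables whose laws may differ.

\begin{definition}[\cite{ZP,Z}]\label{def.srd}
Let $x^{(t)}=g^{(t,T)}(\dots,e_{t-1},e_t)$ with $g^{(t,T)}$ measurable. For $j\ge0$, obtain $x^{(t,j)}$ by replacing $e_{t-j}$ with an independent copy, and put $\delta^{(j)}=\sup_{i,t}\|x_i^{(t)}-x_i^{(t,j)}\|_m$. The sequence is \emph{$(m,\alpha)$-short range dependent} if, for all $i$, $t$ and $k\ge0$,
\[
\E x_i^{(t)}=0,\qquad\|x_i^{(t)}\|_m\le C,\qquad\sum_{j\ge k}\delta^{(j)}\le C(1+k)^{-\alpha}.
\]
\end{definition}

Call a random variable \emph{free of $e_k$} if it is a function of $(e_n)_{n\ne k}$. With $\mathcal G_k=\sigma(e_n:n\le k)$, define
\[
\E_kF=\E\big(F\mid(e_n)_{n\ne k}\big),\qquad Q_kF=F-\E_kF,\qquad P_kF=\E(F\mid\mathcal G_k)-\E(F\mid\mathcal G_{k-1}).
\]
By independence and Fubini's theorem, all the conditional expectations here commute, and
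\begin{equation}\label{eq.PQ}
P_kF=\E(Q_kF\mid\mathcal G_k),\qquad \E_kP_kF=0 .
\end{equation}
The first lemma collects three standard rules.

\begin{lemma}\label{lem.calc}
Let $r\ge2$, let $F,G,G_k\in L^r$ be functions of $(e_n)$, and let $G_k$ be free of $e_k$.
\begin{enumerate}
\item $\|F-\E F\|_r^2\le C_r\sum_k\|Q_kF\|_r^2$.
\item $\Cov(F,G)=\sum_k\E\big[(P_kF)(G-G_k)\big]$.
\item $\|Q_kG\|_r\le2\|G-G_k\|_r$, and $\|Q_k(FG)\|_{r/2}\le2\|Q_kF\|_r\|G\|_r+2\|F\|_r\|Q_kG\|_r$.
\end{enumerate}
\end{lemma}

Say that a sequence $u^{(t)}\in\R^N$, $t\in\Z$, of functions of $(e_n)$ belongs to the class $\D_q$ if there are numbers $\delta_j\ge0$, $j\in\Z$, such that for all $a,t,k$,
\[
\|u_a^{(t)}\|_q\le C,\qquad\|Q_ku_a^{(t)}\|_q\le\delta_{t-k},\qquad\sum_j(1+|j|)\delta_j\le C .
\]
Everything except $q$ and $C$ may depend on $T$.

\begin{lemma}\label{lem.class}
An $(m,\alpha)$-short range dependent sequence with $\alpha>1$ belongs to $\D_m$. If $u^{(t)}$ belongs to $\D_q$ with $q\ge2$, then so do the stacked vector $(u^{(t+h)})_{|h|\le C}$ and $Lu^{(t)}$, for any deterministic matrix with $|L|_{L_1}\le C$. The array of products $u^{(t)}u^{(t)\top}$ belongs to $\D_{q/2}$.
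\end{lemma}

Let $T\ge3$ and fix $\beta=\log^2T$ for the rest of the paper. For $y\in\R^N$ put $y_{-a}=-y_a$. We smooth the indicator of $\{|y|_\infty\le x\}$ by
\[
f_x(y)=\frac1{1+H_x(y)},\qquad H_x(y)=\sum_{j=\pm1,\dots,\pm N}e^{\beta(y_j-x)} .
\]
For random vectors $Y,Z\in\R^N$ define the distances
\[
\Kol(Y,Z)=\sup_x\big|\Prob(|Y|_\infty\le x)-\Prob(|Z|_\infty\le x)\big|,\qquad
\Sm(Y,Z)=\sup_x|\E f_x(Y)-\E f_x(Z)| .
\]

\begin{lemma}\label{lem.smooth}
Let $Z\sim\mathcal N(0,\Lambda)$ in $\R^N$, where $N\le T^C$ and $c\le\Lambda_{aa}\le C$ for all $a$.
\begin{enumerate}
\item Every random vector $Y$ satisfies $\Kol(Y,Z)\le\Sm(Y,Z)+C/\sqrt{\log T}$.
\item If $Y\sim\mathcal N(0,\Lambda')$, then $\Sm(Y,Z)\le C\beta^2|\Lambda'-\Lambda|_\infty$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm.sum}
Let $u^{(t)}\in\R^N$ be centered and belong to $\D_q$ with $q\ge4$. Put $Y=T^{-1/2}\sum_{t\in I}u^{(t)}$ and $\Lambda=\Cov(Y)$.
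\begin{enumerate}
\item For real weights $\gamma_t$ and every $a$, $\|\sum_{t\in I}\gamma_tu_a^{(t)}\|_q\le C|\gamma|_2$.
\item If $Z\sim\mathcal N(0,\Lambda)$, then $\Sm(Y,Z)\le C\beta^3N^{4/q}/\sqrt T$.
\item The matrix $\widetilde\Lambda_{ab}=\langle u_a,u_b\rangle_K$ satisfies
$\E|\widetilde\Lambda-\Lambda|_\infty\le C\big(k_T^{-1}+N^{4/q}\sqrt{k_T/T}\big)$.
\end{enumerate}
\end{theorem}

The factor $\sqrt{k_T/T}$ in part 3 is the usual size of the fluctuations of a lag-window estimator; see \cite{LW} for stationary series.

\section{Asymptotic results}\label{sec.main}

\textbf{Assumptions:}
\begin{enumerate}
\item The sequence $x^{(t)}$ satisfies \eqref{eq.var} with white noise innovations, and it is $(m,\alpha)$-short range dependent with $m>8$ and $\alpha>1$. Moreover $p=O(1)$ and $d=O(T^{\alpha_d})$, where $0\le\alpha_d<m/16$.
\item The penalty $\lambda$ is a positive constant times $T^{-\alpha_\lambda}$, where $0<\alpha_\lambda<\frac12-\frac{4\alpha_d}m$. The threshold satisfies $b_T\to0$ and $b_T/\lambda\to\infty$. The sparsity $s_0=\max_l|\B_l|$ satisfies $1\le s_0\le C$, and $|S_{jl}|>2b_T$ for $j\in\B_l$. The companion matrix $M$ of \eqref{eq.var} has spectral radius less than $1$. The eigenvalues of $\Sigma=\E z^{(p)}z^{(p)\top}$ exceed $c$.
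\item Let $\Omega_l=\mathcal F_{\B_l}(\Sigma)$ and define
\begin{equation}\label{eq.u}
u^{(t)}_{(j,l)}=(\Omega_lz^{(t)})_j\,\epsilon_l^{(t+1)},\qquad
\Lambda^{(l_1,l_2)}_{j_1j_2}=\frac1T\sum_{s,t\in I}\E\,u^{(s)}_{(j_1,l_1)}u^{(t)}_{(j_2,l_2)} .
\end{equation}
For large $T$, $\Lambda^{(l,l)}_{jj}>c$ for all $l$ and $j\in\B_l$.
\end{enumerate}

Let $J=\{(j,l):j\in\B_l\}$. Let $\Gamma=(\Gamma_{jl})_{(j,l)\in J}$ be a centered Gaussian vector with $\Cov(\Gamma_{j_1l_1},\Gamma_{j_2l_2})=\Lambda^{(l_1,l_2)}_{j_1j_2}$. Put
\[
\rho_T=T^{\frac{8\alpha_d}m-\frac12},
\]
which is a negative power of $T$ by Assumption 1.

\begin{theorem}[Selection]\label{thm.lasso}
Under Assumptions 1 and 2,
\[
\max_l|\widetilde S_{\cdot l}-S_{\cdot l}|_2\le\max_l|\widetilde S_{\cdot l}-S_{\cdot l}|_1=O_p(\lambda),\qquad
\Prob\big(\widetilde\B_l=\B_l\text{ for all }l\big)\to1 .
\]
\end{theorem}

\begin{theorem}[Gaussian approximation]\label{thm.ga}
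Under Assumptions 1--3,
\[
\sup_{x\in\R}\Big|\Prob\big(\sqrt T\,|\widehat S-S|_\infty\le x\big)-\Prob\big(|\Gamma|_\infty\le x\big)\Big|\to0 .
\]
\end{theorem}

\begin{theorem}[Bootstrap]\label{thm.boot}
Let Assumptions 1--3 hold and let $K$ be a kernel. Suppose that $\eta_T=k_T^{-1}+\sqrt{k_T}\,\rho_T$ satisfies $\eta_T\log^4T\to0$. Then
\begin{equation}\label{eq.cov}
\max_{j_1,l_1,j_2,l_2}\Big|\E^*\Delta^*_{j_1l_1}\Delta^*_{j_2l_2}-\Lambda^{(l_1,l_2)}_{j_1j_2}\Big|=O_p(\eta_T)
\end{equation}
and
\begin{equation}\label{eq.valid}
\sup_{x\in\R}\Big|\Prob^*\big(|\Delta^*|_\infty\le x\big)-\Prob\big(|\Gamma|_\infty\le x\big)\Big|=o_p(1).
\end{equation}
\end{theorem}

\begin{remark}[These statements contain Theorems 2--4 of \cite{Z}]
Assumptions 1--3 are those of \cite{Z}, except that \cite{Z} requires $\alpha_d<m\alpha/(2+24\alpha)$, a bound below $m/24$. Formula \eqref{eq.u} is the covariance in Assumption 3 of \cite{Z}, written entrywise. (The product printed there as $\mathbf W\boldsymbol\eta^{(l)}$ stands for $\mathbf W^\top\boldsymbol\eta^{(l)}$, as in the proofs there.)

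For the bootstrap, \cite{Z} assumes $k_T\to\infty$, $v_T\log^9T\to0$ and $k_T\rho_T\log^{19/2}T\to0$. Here $v_T$ is $k_T^{1-\alpha}$, $k_T^{-1}\log k_T$ or $k_T^{-1}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. The rate obtained there for \eqref{eq.cov} is $v_T+k_T\rho_T\sqrt{\log T}$. Since $\eta_T\le v_T+k_T\rho_T$ for $k_T\ge3$, those hypotheses imply ours, and our rate implies that one.
\end{remark}

\section{Conclusion}\label{sec.concl}

The inference theory of \cite{Z} follows from a moment inequality, a covariance identity and Gaussian integration by parts, applied to the series as it is. Temporal dependence enters only through $\sum_j(1+j)\delta^{(j)}$. This is why the exponent $\alpha$ disappears from the dimension condition and from the covariance rate. We fixed the smoothing scale for simplicity, and the argument does not give sharp rates in Kolmogorov distance such as those of \cite{JPW}.

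\appendix
\numberwithin{equation}{section}

\section{Proofs of the results in Section \ref{sec.dep}}

\begin{proof}[Proof of Lemma \ref{lem.calc}]
Martingale convergence and the zero--one law give $F-\E F=\sum_kP_kF$ in $L^r$. By \eqref{eq.PQ}, $\|P_kF\|_r\le\|Q_kF\|_r$, so part 1 is Burkholder's inequality. Also by \eqref{eq.PQ}, $\E[(P_kF)G_k]=0$, which gives part 2. For part 3, $Q_k$ annihilates variables free of $e_k$ and has norm at most $2$ on $L^r$ and $L^{r/2}$. Apply it to $G-G_k$ and to $FG-(\E_kF)(\E_kG)=(Q_kF)G+(\E_kF)Q_kG$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.class}]
For $k>t$ we have $Q_kx_i^{(t)}=0$. For $k\le t$, $Q_kx_i^{(t)}$ is the conditional expectation of $x_i^{(t)}-x_i^{(t,t-k)}$ given $(e_n)$. So we may take $\delta_j=\delta^{(j)}$ for $j\ge0$ and $\delta_j=0$ otherwise. Then $\sum_{j\ge0}(1+j)\delta_j=\sum_{k\ge0}\sum_{j\ge k}\delta_j\le C$, because $\alpha>1$. For the stacked vector, replace $\delta_j$ by $\sum_{|h|\le C}\delta_{j+h}$. For $Lu^{(t)}$ and for the products, replace it by $C\delta_j$, using the triangle inequality and Lemma \ref{lem.calc}(3) respectively. The moment bounds follow from the triangle and H\"older inequalities.
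\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.smooth}]
1. Put $\pi_j(y)=e^{\beta(y_j-x)}f_x(y)$ for $j=\pm1,\dots,\pm N$, so that $\sum_j\pi_j=1-f_x$. Regarding the $2N$ variables $y_j$ as separate, we have $\partial_i\pi_j=\beta\pi_j(\mathbf 1_{i=j}-\pi_i)$. Write $\Lambda_{ij}=\E Z_iZ_j$ also for signed indices, and evaluate all functions at $Z$. Integration by parts and $\Lambda_{ij}\le(\Lambda_{ii}+\Lambda_{jj})/2$ give
\begin{align*}
\E|Z|_\infty\ge\sum_j\E Z_j\pi_j
&=\beta\,\E\Big[\sum_j\Lambda_{jj}\pi_j-\sum_{i,j}\Lambda_{ij}\pi_i\pi_j\Big]\\
&\ge\beta\,\E\Big[f_x\sum_j\Lambda_{jj}\pi_j\Big]
\ge c\beta\,\E[f_x(1-f_x)]=c\,\frac{\partial}{\partial x}\E f_x(Z).
\end{align*}
Since $\|Z_a\|_r\le C\sqrt r$, \eqref{eq.max} with $r=\log T$ gives $\E|Z|_\infty\le C\sqrt{\log T}$. Hence the increasing function $x\mapsto\E f_x(Z)$ has slope at most $C\sqrt{\log T}$.

Let $h=\beta^{-1}\log(2NT)\le C/\log T$. If $|y|_\infty\le x$ then $H_{x+h}(y)\le1/T$, and otherwise $H_{x-h}(y)\ge T$. Therefore
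\[
f_{x-h}(y)-1/T\le\mathbf 1\{|y|_\infty\le x\}\le f_{x+h}(y)+1/T .
\]
Applying this to $Y$ and $Z$ gives $\Kol(Y,Z)\le\Sm(Y,Z)+2/T+Ch\sqrt{\log T}$, as required.

2. We record two facts that are used again below. First, $|\nabla^rH_x|_1\le\beta^rH_x$. Each term of the chain rule for $\nabla^rf_x$ is a constant times $(1+H_x)^{-n-1}$ times a tensor product of $n$ derivatives of $H_x$, of total order $r$. So
\begin{equation}\label{eq.deriv}
|\nabla^rf_x(y)|_1\le C\beta^r,\qquad r=1,2,3 .
\end{equation}
Second, let $Y$ be any integrable vector independent of $Z$, and put $V_\nu=\sqrt\nu\,Y+\sqrt{1-\nu}\,Z$. Differentiate $\E f_x(V_\nu)$ in $\nu$ and integrate by parts in $Z$. For any covariance matrix $\Lambda$, this gives
\begin{equation}\label{eq.interp}
\E f_x(Y)-\E f_x(Z)=\frac12\int_0^1\Big\{\nu^{-1/2}\,\E\big[Y^\top\nabla f_x(V_\nu)\big]-\E\big[\Lambda:\nabla^2f_x(V_\nu)\big]\Big\}\,\mathrm d\nu .
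\end{equation}
If $Y\sim\mathcal N(0,\Lambda')$, integration by parts in $Y$ turns the first term in braces into $\E[\Lambda':\nabla^2f_x(V_\nu)]$. Now apply \eqref{eq.deriv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sum}]
1. By Lemma \ref{lem.calc}(1) and Young's convolution inequality,
\[
\Big\|\sum_{t\in I}\gamma_tu_a^{(t)}\Big\|_q^2\le C\sum_k\Big(\sum_{t\in I}|\gamma_t|\delta_{t-k}\Big)^2\le C|\gamma|_2^2\,|\delta|_1^2 .
\]

2. Put $\tau_k=T^{-1/2}\sum_{t\in I}\delta_{t-k}$. Then $\sum_k\tau_k\le C\sqrt T$, and
\begin{equation}\label{eq.tau}
\|P_kY_a\|_q\le\|Q_kY_a\|_q\le\tau_k\le C/\sqrt T,\qquad\sum_k\tau_k^2\le C .
\end{equation}
So the entries of
\[
U=\sum_k(P_kY)(Q_kY)^\top
\]
converge absolutely in $L^{q/2}$. Lemma \ref{lem.calc}(2), with $F=Y_a$, $G=Y_b$ and $G_k=\E_kY_b$, shows that $\E U=\Lambda$.

Take $Z$ independent of $(e_n)$. For fixed $Z$, the vector $V_\nu-\sqrt\nu\,Q_kY=\sqrt\nu\,\E_kY+\sqrt{1-\nu}\,Z$ is free of $e_k$. Hence Lemma \ref{lem.calc}(2), applied conditionally on $Z$, gives
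\[
\E\big[Y^\top\nabla f_x(V_\nu)\big]=\sum_k\E\Big[(P_kY)^\top\big\{\nabla f_x(V_\nu)-\nabla f_x(V_\nu-\sqrt\nu\,Q_kY)\big\}\Big].
\]
By Taylor's formula and \eqref{eq.deriv}, the vector in braces equals $\sqrt\nu\,\nabla^2f_x(V_\nu)Q_kY$ up to an error of $\ell^1$ norm at most $C\beta^3\nu|Q_kY|_\infty^2$. The main terms add up to $\sqrt\nu\,\E[U:\nabla^2f_x(V_\nu)]$. Inserting this in \eqref{eq.interp} yields
\begin{equation}\label{eq.stein}
\Sm(Y,Z)\le C\beta^2\,\E|U-\Lambda|_\infty+C\beta^3\sum_k\E\big[|P_kY|_\infty|Q_kY|_\infty^2\big].
\end{equation}
By H\"older's inequality, \eqref{eq.max} and \eqref{eq.tau}, the last sum is at most $N^{3/q}\sum_k\tau_k^3\le CN^{3/q}/\sqrt T$.

It remains to show that $U$ is concentrated. The operators $Q_n$ and $Q_k$ commute and have norm at most $2$, and $Q_nP_kY=\E(Q_nQ_kY\mid\mathcal G_k)$. Therefore
\[
\|Q_nP_kY_a\|_q\le\|Q_nQ_kY_a\|_q\le\frac2{\sqrt T}\sum_{t\in I}\delta_{t-k}\wedge\delta_{t-n}.
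\]
Lemma \ref{lem.calc}(3) and $\tau_k\le C/\sqrt T$ now give
\[
\|Q_nU_{ab}\|_{q/2}\le\frac CT\sum_{t\in I}\sum_{i\in\Z}\delta_i\wedge\delta_{t-n}.
\]
By \eqref{eq.key}, the right side is at most $C/T$ for each $n$, and its sum over $n$ is at most $C$. The sum of its squares is thus at most $C/T$. As $q/2\ge2$, Lemma \ref{lem.calc}(1) gives $\|U_{ab}-\Lambda_{ab}\|_{q/2}\le C/\sqrt T$. By \eqref{eq.max}, $\E|U-\Lambda|_\infty\le CN^{4/q}/\sqrt T$, and part 2 follows from \eqref{eq.stein}.

3. Lemma \ref{lem.calc}(2) with $G_k=\E_kG$ gives $|\E u_a^{(s)}u_b^{(t)}|\le\sum_k\delta_{s-k}\delta_{t-k}$. So by \eqref{eq.kernel} the bias satisfies
\[
|\E\widetilde\Lambda_{ab}-\Lambda_{ab}|\le\frac C{Tk_T}\sum_{s\in I}\sum_{t,k}|s-t|\,\delta_{s-k}\delta_{t-k}\le\frac C{k_T}\sum_{i,j}(|i|+|j|)\delta_i\delta_j\le\frac C{k_T}.
\]
For the fluctuation, put $\bar u_a^{(s)}=\sum_{t\in I}K_{st}u_a^{(t)}$. Part 1 and \eqref{eq.kernel} give $\|\bar u_a^{(s)}\|_q\le C\sqrt{k_T}$. The variable $\langle\E_ku_a,\E_ku_b\rangle_K$ is free of $e_k$, and
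\[
\widetilde\Lambda_{ab}-\langle\E_ku_a,\E_ku_b\rangle_K=\frac1T\sum_{s\in I}\Big\{(Q_ku_a^{(s)})\,\bar u_b^{(s)}+(\E_k\bar u_a^{(s)})\,Q_ku_b^{(s)}\Big\}.
\]
Lemma \ref{lem.calc}(3) therefore gives $\|Q_k\widetilde\Lambda_{ab}\|_{q/2}\le C\tau_k\sqrt{k_T/T}$. By Lemma \ref{lem.calc}(1) and \eqref{eq.tau}, $\|\widetilde\Lambda_{ab}-\E\widetilde\Lambda_{ab}\|_{q/2}\le C\sqrt{k_T/T}$. Apply \eqref{eq.max} to the $N^2$ entries.
\end{proof}

\section{Proofs of the results in Section \ref{sec.main}}

Throughout, $T$ is large. We first check that Theorem \ref{thm.sum} applies to the model.

In companion form, \eqref{eq.var} reads $z^{(t)}=Mz^{(t-1)}+(\epsilon^{(t)\top},0)^\top$. For fixed $T$ we have $M^n\to0$, and $z^{(t)}$ is bounded in $L^2$. Hence $z^{(t)}=\sum_{n\ge0}M^n(\epsilon^{(t-n)\top},0)^\top$ in $L^2$. Since the innovations are white noise, for all $t$,
\[
\E z^{(t)}z^{(t)\top}=\Sigma,\qquad\E z^{(t)}\epsilon^{(t+1)\top}=0 .
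\]
It follows that $c|S_{\cdot l}|_2^2\le S_{\cdot l}^\top\Sigma S_{\cdot l}\le\E(x_l^{(t+1)})^2\le C$, so $|S_{\cdot l}|_1\le C$ by sparsity. By Lemma \ref{lem.class}, the vector formed by $z^{(t)}$ and $\epsilon^{(t+1)}=x^{(t+1)}-S^\top z^{(t)}$ belongs to $\D_m$. The centered arrays $z^{(t)}z^{(t)\top}-\Sigma$ and $z^{(t)}\epsilon^{(t+1)\top}$ therefore belong to $\D_{m/2}$. Put
\[
g_l=\frac1T\sum_{t\in I}z^{(t)}\epsilon_l^{(t+1)},\qquad
\theta=|\widehat\Sigma-\Sigma|_\infty\vee\max_l|g_l|_\infty,\qquad
\mathcal E=\{\theta\le\lambda/2\}.
\]
Apply Theorem \ref{thm.sum}(1) and \eqref{eq.max} to these $O(d^2)$ averages, noting that $|\E\widehat\Sigma-\Sigma|_\infty\le C/T$. With Markov's inequality and Assumption 2, this gives
\begin{equation}\label{eq.theta}
\|\theta\|_{m/2}\le Cd^{4/m}/\sqrt T=o(\lambda),\qquad\Prob(\mathcal E)\to1 .
\end{equation}

The $\B_l\times\B_l$ block of $\Sigma$ has at most $s_0$ rows and its eigenvalues exceed $c$, so $|\Omega_l|_{L_1}\le C$. Thus the vector $u^{(t)}=(u_a^{(t)})_{a\in J}$ of \eqref{eq.u} is centered and belongs to $\D_{m/2}$. Its dimension satisfies $1\le N\le s_0d$. From now on $Y$, $\Lambda$ and $\widetilde\Lambda$ are the objects of Theorem \ref{thm.sum} for this vector, with $q=m/2$. Then $\Gamma\sim\mathcal N(0,\Lambda)$ and $N^{4/q}/\sqrt T\le C\rho_T$. Assumption 3 and Theorem \ref{thm.sum}(1) give $c\le\Lambda_{aa}\le C$, so Lemma \ref{lem.smooth} applies with $Z=\Gamma$.

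\begin{proof}[Proof of Theorem \ref{thm.lasso}]
Work on $\mathcal E$, fix $l$, and put $v=\widetilde S_{\cdot l}-S_{\cdot l}$. Comparing the Lasso objective at $\widetilde S_{\cdot l}$ and at $S_{\cdot l}$ gives
\[
0\le v^\top\widehat\Sigma v\le2\theta|v|_1+2\lambda\Big(2\sum_{j\in\B_l}|v_j|-|v|_1\Big)\le4\lambda\sqrt{s_0}\,|v|_2-\lambda|v|_1 .
\]
Hence $|v|_1\le4\sqrt{s_0}\,|v|_2$. Since $\theta\le\lambda/2\to0$, we also have $v^\top\widehat\Sigma v\ge c|v|_2^2-\theta|v|_1^2\ge\frac c2|v|_2^2$. Together these give $|v|_2\le C\lambda$, and then $|v|_1\le C\lambda<b_T$, uniformly in $l$. The nonzero entries of $S$ exceed $2b_T$ in absolute value, so $\widetilde\B_l=\B_l$ for all $l$ on $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.ga}]
Put $\widehat\Omega_l=\mathcal F_{\B_l}(\widehat\Sigma)$. On $\mathcal E$, the $\B_l\times\B_l$ blocks of $\widehat\Sigma$ and $\Sigma$ differ by at most $s_0\theta\le c/2$ in operator norm. So both have inverses of norm at most $2/c$, and $\widehat\Omega_l\widehat\Sigma S_{\cdot l}=S_{\cdot l}$. Using $\widetilde\B_l=\B_l$ and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, we obtain on $\mathcal E$
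\begin{equation}\label{eq.lin}
\widehat S_{\cdot l}-S_{\cdot l}=\widehat\Omega_lg_l,\qquad|\widehat\Omega_l|_{L_1}\le C,\qquad|\widehat\Omega_l-\Omega_l|_{L_1}\le C\theta .
\end{equation}
Let $\widehat Y$ be the restriction of $\sqrt T(\widehat S-S)$ to $J$. Since $Y_{(j,l)}=\sqrt T(\Omega_lg_l)_j$, on $\mathcal E$ we have
\[
\sqrt T\,|\widehat S-S|_\infty=|\widehat Y|_\infty,\qquad|\widehat Y-Y|_\infty\le C\sqrt T\,\theta^2 .
\]
As $0\le f_x\le1$, \eqref{eq.deriv} and \eqref{eq.theta} give $\Sm(\widehat Y,Y)\le\Prob(\mathcal E^c)+C\beta\rho_T$. Theorem \ref{thm.sum}(2) gives $\Sm(Y,\Gamma)\le C\beta^3\rho_T$. By Lemma \ref{lem.smooth}(1), the supremum in the theorem is at most
\[
\Prob(\mathcal E^c)+\Kol(\widehat Y,\Gamma)\le2\Prob(\mathcal E^c)+C\rho_T\log^6T+C/\sqrt{\log T}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.boot}]
Work on $\mathcal E$. Then $\Delta^*$ vanishes outside $J$, and both terms in \eqref{eq.cov} vanish unless both index pairs lie in $J$. By \eqref{eq.boot}, given the data, the restriction of $\Delta^*$ to $J$ has law $\mathcal N(0,\widehat\Lambda)$, where
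\[
\widehat\Lambda_{ab}=\langle\widehat u_a,\widehat u_b\rangle_K,\qquad
\widehat u^{(t)}_{(j,l)}=(\widehat\Omega_lz^{(t)})_j\big(\epsilon_l^{(t+1)}-z^{(t)\top}\widehat\Omega_lg_l\big).
\]
Put $w_l^{(t)}=|\epsilon_l^{(t+1)}|+\sum_{i\in\B_l}|z_i^{(t)}|$. By \eqref{eq.lin}, $|\widehat u^{(t)}_{(j,l)}-u^{(t)}_{(j,l)}|\le C\theta\,(w_l^{(t)})^2$. Since $\|w_l^{(t)}\|_m\le C$, the average $T^{-1}\sum_{t\in I}(w_l^{(t)})^4$ is bounded in $L^{m/4}$. Its maximum over $l$ is therefore $O_p(d^{4/m})$, by \eqref{eq.max}. The matrix $(K_{st})$ has operator norm at most $Ck_T$ by \eqref{eq.kernel}, so
\[
R^2:=\max_{a\in J}\langle\widehat u_a-u_a,\widehat u_a-u_a\rangle_K
\le Ck_T\theta^2\max_l\frac1T\sum_{t\in I}(w_l^{(t)})^4
=O_p\big(k_Td^{12/m}/T\big)=O_p(\eta_T^2).
\]
Theorem \ref{thm.sum}(3) gives $|\widetilde\Lambda-\Lambda|_\infty=O_p(\eta_T)$, and in particular $\max_a\widetilde\Lambda_{aa}=O_p(1)$. The Cauchy--Schwarz inequality for $\langle\cdot,\cdot\rangle_K$ now yields
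\[
|\widehat\Lambda-\widetilde\Lambda|_\infty\le2R\max_a\widetilde\Lambda_{aa}^{1/2}+R^2=O_p(\eta_T).
\]
This proves \eqref{eq.cov}. Finally, apply both parts of Lemma \ref{lem.smooth} conditionally on the data. On $\mathcal E$, the supremum in \eqref{eq.valid} is at most
\[
C|\widehat\Lambda-\Lambda|_\infty\log^4T+C/\sqrt{\log T}=o_p(1).\qedhere
\]
\end{proof}

\end{document}
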